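# The Price of Efficient Prioritization: A Two-Thirds Law for Phenomena Detectors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the following problem. A detector is trained on $n$ pieces of mundane information. It must then give each new piece a priority, without reference to the other new pieces, so that interesting pieces tend to outrank mundane ones. The two processes that generate the pieces are known only through a prior distribution. Helman and Gore [9] call such a detector a **Class 1 detector**. How close to optimal can an efficient Class 1 detector be?

When the processes are known, it is optimal to rank by the posterior probability of being interesting [7]. Under a prior, [9] shows that this ranking can be far from optimal and that finding the optimal ranking is NP-hard. Related obstacles appear in [8]. The efficient optimal detectors of [9] require symmetry assumptions on the prior.

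We show that these difficulties can be serious at only a few training sizes, and we determine the exponent that governs how few. The following bounds concern excess risk averaged over the training sizes $n<L$.

(A) One deterministic detector, with no parameters to tune, has excess risk $O(L^{-2/3})$ for every prior on every finite space. The constant is absolute. The detector compares the posterior of the new piece with the leave-one-out posteriors of the training pieces.

(B) Ranking by the posterior itself has worst-case excess risk of order exactly $L^{-1/2}$.

(C) Unless P = NP, no polynomial time Class 1 detector achieves $O(L^{-2/3-\delta})$, for any $\delta>0$.

Three lines of earlier work are close to ours.

1. *Reductions from ranking to classification.* Balcan et al. [4] and Ailon and Mohri [1] turn pairwise preferences into rankings. Their algorithms compare the new pieces with one another, which a Class 1 detector may not do.

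2. *Pinning.* The idea of summing a bounded potential over the number of observations comes from Montanari [12] and Raghavendra and Tan [15]. On a space $S$, their entropy argument gives $O(\sqrt{\log|S|/L})$ for our problem. Result (A) removes the dependence on $S$ and improves the exponent.

3. *Conformal prediction.* The score in (A) is equivalent to a full conformal p-value [17], and conformal p-values are standard in outlier testing [5]. Hoff [10] proves that a conformalized Bayesian score gives optimal prediction regions under a coverage constraint. Our contribution is the analysis of the score as a ranking of different pieces, against unconstrained competitors.

Section 2 formulates the problem, Section 3 gives (A) and (B), and Section 4 gives (C). The longer proofs are in the Appendix.

## 2. Mathematical Formulation

### 2.1 Assumptions and Notation

The model is that of [9]. Information pieces, or **transactions**, belong to a finite set $S$. A pair $\theta=(\theta_N,\theta_M)$ of distributions on $S$, the **normal** and **phenomena** processes, is drawn from a prior $g$. The training sample $D=\langle z_1,\dots,z_n\rangle$ consists of independent draws from $\theta_N$. We write $Dy$ for $D$ with $y$ appended, and put

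$$p(D)=\int\prod_l\theta_N(z_l)\,dg,\qquad q(x;D)=\int\theta_M(x)\prod_l\theta_N(z_l)\,dg .$$

Both quantities are symmetric in the entries of $D$, and

$$\sum_z q(x;Dz)=q(x;D),\qquad \sum_x q(x;D)=\sum_z p(Dz)=p(D).\tag{2.1.1}$$

### 2.2 Risk

A Class 1 detector assigns a real value $pd(D,x)$. Let $\ell(t)$ equal $1$, $1/2$ or $0$ according as $t<0$, $t=0$ or $t>0$. The **risk** is

$$rsk_n(pd)=\sum_{D\in S^n}\sum_{x,y}q(x;Dy)\,\ell\big(pd(D,x)-pd(D,y)\big).$$

This is one minus the expected area under the ROC curve. If $\lambda$ is the proportion of normal transactions among those to be ranked, the risk in [9] is $\lambda(1-\lambda)\,rsk_n$ minus a term that does not depend on the detector.

The **excess risk** $ex_n(pd)$ is $rsk_n(pd)$ minus the least risk of any Class 1 detector. A stricter measure compares $pd$ with the rule that orders each pair optimally, whether or not these orders are consistent:

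$$gap_n(pd)=\sum_{D,x,y}\big(q(x;Dy)-q(y;Dx)\big)_+\,\ell\big(pd(D,x)-pd(D,y)\big).\tag{2.2.1}$$

**Observation 2.1:** We have $gap_n(pd)=rsk_n(pd)-\frac12\sum_{D,x,y}\min\{q(x;Dy),q(y;Dx)\}$. Hence $0\le ex_n\le gap_n\le1$.

### 2.3 Two Detectors

The **posterior detector** $pd_{Post}$ ranks by $Pr\{M\mid x;D\}$. Equivalently, it ranks by the odds $r(D,x)=q(x;D)/p(Dx)\in[0,\infty]$, with $0/0$ defined arbitrarily.

**Definition 2.1:** Let $D^{l,x}$ be $D$ with $z_l$ replaced by $x$. The **conformal detector** is

$$pd_{Conf}(D,x)=\sum_{l=1}^n\ell\big(q(z_l;D^{l,x})-q(x;D)\big).$$

When $p(Dx)>0$, dividing by it turns each of these values of $q$ into odds. The detector thus adds $x$ to the sample, scores each member against the others, and counts the members that are less suspicious than $x$. It uses $n+1$ evaluations of $q$, so it runs in polynomial time when $g$ is listed explicitly.

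## 3. Theoretical Study of the Two Detectors

### 3.1 The Near Optimality of the Conformal Detector

**Theorem 3.1:** For every $S$ and every prior $g$,

$$\Big(\sum_{n=0}^\infty gap_n(pd_{Conf})^{3/2}\Big)^{2/3}\le 750 .$$

**Proof:** See Appendix.

**Corollary 3.1:** The excess risk of $pd_{Conf}$ exceeds $\varepsilon$ for at most $(750/\varepsilon)^{3/2}$ values of $n$. If the training size is chosen independently at random and takes no value with probability above $1/L$, the expected excess risk is at most $750L^{-2/3}$.

**Proof:** The first claim is immediate. The second follows from Hölder's inequality, since the distribution of the size has 3-norm at most $L^{-2/3}$. □

**Discussion:**

1. We have not tried to optimize the constant.

2. The theorem also covers training samples drawn from the mixture $\lambda\theta_N+(1-\lambda)\theta_M$. Putting the mixture in place of $\theta_N$ changes the risk of every pairwise rule to $\lambda\,rsk_n+(1-\lambda)/2$. The bound therefore holds with $750/\lambda$.

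3. No bound on $gap_n$ can tend to zero at every $n$ uniformly in the prior, as the next example shows.

**Example 3.1:** Fix $n$ and a large field of characteristic 2. Let $f$ be a random polynomial of degree at most $n+1$ whose constant term is a fair bit. Let $\theta_N$ be uniform on the triples $(a,t,f(t))$, with type $a\in\{1,2\}$ and $t\ne0$. Let $\theta_M/\theta_N$ equal $f(0)$ on type 1 and $1/2$ on type 2, and put the remaining mass of $\theta_M$ on one further transaction.

Given $D$ and distinct values of $t$, the bit $f(0)$ is the sum of a uniform field element determined by $x$ and one determined by $y$. The optimal pairwise orders between the two types therefore form directed 4-cycles with equal weights. Every Class 1 detector has $gap_n\ge 1/32-o(1)$ as the field grows. □

### 3.2 The Rate of the Posterior Detector

**Theorem 3.2:**

(A) For every $S$ and $g$, $\sum_n gap_n(pd_{Post})^2\le32$.

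(B) For every $L$ there is a prior with three transactions and two hypotheses such that $ex_n(pd_{Post})\ge 1/(100\sqrt L)$ for all $n<L$.

**Proof:** See Appendix.

## 4. The Complexity of Doing Better

A **polynomial time detector** is a deterministic algorithm that computes $pd(D,x)$ in time polynomial in the length of $D$ and of an explicit listing of $g$, with rational probabilities.

**Theorem 4.1:** For every $\delta>0$ there are infinitely many $L$ with the following properties.

(A) If some polynomial time detector has $\frac1L\sum_{n<L}ex_n<L^{-2/3-\delta}$ for every explicitly listed prior, then P = NP.

(B) There is a prior for which every Class 1 detector has $\frac1L\sum_{n<L}gap_n\ge L^{-2/3-\delta}$.

**Proof:** See Appendix.

**Corollary 4.1:** The exponent $3/2$ in Theorem 3.1 cannot be lowered for any Class 1 detector. Unless P = NP, it cannot be lowered for any polynomial time detector even if $gap_n$ is replaced by $ex_n$.

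**Proof:** A uniform bound with exponent $e\in[1,3/2)$ would give averages $O(L^{-1/e})$. □

**Discussion:** The hard prior has about $m$ types of transaction, where $L$ is about $m^3$. The ratio $\theta_M/\theta_N$ of each type is the endpoint of a hidden random walk, which the training sample gradually discloses. At a typical $n$, nearly $m$ pairs of types are tied, and the tie is broken by a step that $x$ and $y$ disclose together but not separately. Each such tie encodes a maximum acyclic subgraph instance of weight about $m^{-3}$. The total is about $m^{-2}$, or $L^{-2/3}$.

The main difficulty is that the ties keep moving, while the information in a sample must grow with the sample and cannot depend on its order. A coupling of the walks at several scales meets these requirements.

## 5. Conclusions

Class 1 prioritization is hard to solve exactly. Nevertheless, under every prior, $n+1$ posterior computations per transaction solve it to within $\varepsilon$ at all but $O(\varepsilon^{-3/2})$ training sizes. This exponent is optimal unless P = NP, and ranking by the posterior alone does not attain it.

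Our bounds leave open a factor of $L^{o(1)}$. The upper bounds also assume that $q$ is evaluated exactly, and the effect of approximate evaluation remains to be studied.

## Appendix

### A.1 The Conformal Detector

For a nonnegative vector $v$, put

$$G(v)=\int_0^\infty\#\{i:v_i>t\}^{3/2}\,dt,\qquad H(v)=\Big(\sum_i v_i^{2/3}\Big)^{3/2}.$$

Let $w(k)=k^{3/2}-(k-1)^{3/2}$. Then $G(v)$ is the sum over $k$ of $w(k)$ times the $k$th largest entry. A subscript $-j$ deletes coordinate $j$, and $\|\cdot\|$ is the Euclidean norm.

**Lemma A.1:** Let $\omega_1\ge\dots\ge\omega_K\ge0$, $\Omega=\sum\omega_i$ and $\alpha_i=\omega_i^{1/3}$. For each $j$, let $\pi_j$ be a bijection from $\{1,\dots,K\}\setminus\{j\}$ to $\{1,\dots,K-1\}$. Let $\hat\alpha^j_i$ be the $\pi_j(i)$th largest entry of $\alpha_{-j}$, and put

$$\gamma_j=\sum_{i\ne j}w(\pi_j(i))\,\omega_i-G(\omega_{-j}),\qquad \eta_j=\|\alpha_{-j}\|\,\|\alpha_{-j}-\hat\alpha^j\|^2 .$$

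Call a pair $i<j$ **bad** if $\pi_j(i)\ge\pi_i(j)$. Then for every integer $b\ge1$,

$$\sum_{\text{bad}}(\omega_i-\omega_j)\le(5b+9)\,\Omega+b^{-1/2}\sum_j\Big(\tfrac43\gamma_j+136\eta_j\Big).$$

**Proof:** Put $d_k=\omega_k-\omega_{k+1}$, with $\omega_{K+1}=0$, so that $\sum kd_k=\Omega$. Let $k_j$ be the number of $i\le k$ with $i\ne j$. Then $\gamma_j=\sum_kd_k\gamma_j(k)$, where

$$\gamma_j(k)=\sum_{i\le k,\ i\ne j}w(\pi_j(i))-\sum_{h\le k_j}w(h).$$

Let $e=e_j(k)$ count the $i\le k$, $i\neq j$, with $\pi_j(i)>k_j$. It also counts the $i>k$, $i\neq j$, with $\pi_j(i)\le k_j$. Since $w$ increases, the binomial series gives

$$\gamma_j(k)\ge(k_j+e)^{3/2}-2k_j^{3/2}+(k_j-e)^{3/2}\ge\tfrac34e^2/\sqrt k.\tag{A.1}$$

The lemma is now trivial if $b\ge K-1$, so assume $b<K-1$. Put $i'=\max(i,b+1)$ and use

$$\omega_i-\omega_j\le(\omega_i-\omega_{i'})+(\omega_{i'}-\omega_j)_+ .$$

*The first term.* For each $i$, at most $4b$ indices $j$ have $\pi_i(j)\le4b$. These pairs contribute at most $4b\Omega$. Every other bad pair has $\pi_j(i)>4b$.

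For $k\le b$, each $i\le k$ with $\pi_j(i)>4b$ adds at least $w(4b+1)-w(b)\ge\frac32\sqrt b$ to $\gamma_j(k)$. This follows by matching the two sums in $\gamma_j(k)$ in increasing order. Since $\omega_i-\omega_{i'}=\sum_{k=i}^bd_k$, the first terms total at most

$$4b\Omega+\tfrac23b^{-1/2}\sum\gamma_j .\tag{A.2}$$

For the second term, consider the bad pairs with $\omega_{i'}>\omega_j$. Call such a pair **near** if $\sqrt{j-1}\,(\omega_{i'}-\omega_j)\le\sqrt b\,\omega_j$, and **far** otherwise.

*Near pairs.* Say that a pair spans $k$ if $i'\le k<j$. Its contribution is the sum of $d_k$ over the $k$ it spans. A bad pair spanning $k$ falls into one of three cases:

- $\pi_i(j)=k$, which holds for at most $k$ pairs;
- $\pi_i(j)<k$, in which case it is counted in $e_i(k)$;
- $\pi_j(i)\ge\pi_i(j)>k$, in which case it is counted in $e_j(k)$.

Let $J_k$ be the set of members of near pairs spanning $k$. The number of these pairs is at most $k+\sum_{l\in J_k}e_l(k)$. For a fixed $l$, taking the longest near pair on each side of $l$ gives

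$$\sum_{k:\,l\in J_k}\sqrt k\,d_k\le2\sqrt b\,\omega_l.$$

By $e\le e^2/(2\sqrt{bk})+\sqrt{bk}/2$ and (A.1), the near pairs total at most

$$\Omega+b\Omega+\tfrac23b^{-1/2}\sum\gamma_j .\tag{A.3}$$

*Far pairs.* Put $u=\alpha_{i'}$, $v=\alpha_j$ and $X=\|\alpha_{-1}\|=\min_l\|\alpha_{-l}\|$. Then $\sqrt{j-1}\,v\le X$ and $\sqrt b\,u\le X$. We claim that

$$u^3-v^3\le17b^{-1/2}X(u-v)^2.\tag{A.4}$$

If $v<3u/4$, this follows from $u^3\le16u(u-v)^2$. Otherwise $u^3-v^3\le\frac{37}9v^2(u-v)$. Since the pair is far, $1\le X(u^3-v^3)/(\sqrt b\,v^4)$, and multiplying by $u^3-v^3$ gives (A.4).

Let $c=\pi_i(j)$. Since the pair is bad, $\hat\alpha^j_i\le\alpha_c$ and $\hat\alpha^i_j\ge\alpha_{c+1}$.

Suppose first that $i'\le c<j$ and $\alpha_c-\alpha_{c+1}\ge(u-v)/2$. Then $d_c\ge(\frac{u+v}2)^3-v^3\ge(u^3-v^3)/8$. Each $c$ arises in this way from at most $c$ pairs, so these pairs total at most $8\Omega$.

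For any other far pair, at least half of $[v,u]$ lies outside $[\alpha_{c+1},\alpha_c]$. Hence

$$(u-v)/2\le|\alpha_i-\hat\alpha^j_i|+|\alpha_j-\hat\alpha^i_j| .$$

Squaring and applying (A.4), we find that these pairs total at most $136b^{-1/2}\sum\eta_j$. Adding (A.2), (A.3) and the two bounds for far pairs proves the lemma. □

**Proof of Theorem 3.1:** Let $K=n+2$. For $W\in S^K$ put

$$\omega_i=q(W_i;W_{-i}),\qquad v^j_i=q(W_i;W_{-i,-j}).$$

The vector $v^j$ does not depend on $W_j$. By (2.1.1), $\sum_{W_j}\omega_i=v^j_i$ and $\sum_W\omega_i=1$. Define

$$G_K=K^{-3/2}\sum_WG(\omega),\qquad H_K=K^{-3/2}\sum_WH(\omega),$$

and use the same definitions for $K=1$. Both lie in $[0,1]$, since $G(\omega)$ and $H(\omega)$ are at most $\sqrt K\sum\omega_i$.

Let $\pi_j$ rank the entries of $v^j$ from largest to smallest. We use two rules for ties, by increasing index and by decreasing index. Then $pd_{Conf}(W_{-i,-j},W_i)$ equals $K-1$ minus the average of $\pi_j(i)$ under the two rules. If the detector trained on $W_{-i,-j}$ fails to put $W_i$ strictly above $W_j$, it follows that $\pi_j(i)\ge\pi_i(j)$ under at least one rule.

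Average (2.2.1) over the positions $i,j$ of $x,y$ in $W$. This gives

$$gap_n\le\frac1{K(K-1)}\sum_{\text{two rules}}\ \sum_W\ \sum_{\text{bad}}(\omega_i-\omega_j),\tag{A.5}$$

where the innermost sum is taken after relabeling so that $\omega$ decreases. We bound the terms of Lemma A.1 under either rule.

*The terms $\gamma_j$.* Since $\pi_j$ does not depend on $W_j$,

$$\sum_{W_j}\sum_{i\ne j}w(\pi_j(i))\,\omega_i=G(v^j).$$

By convexity of $t^{3/2}$, the average over $j$ of $G(\omega_{-j})$ is at least $(\frac{K-1}K)^{3/2}G(\omega)$. The same holds for $H$. Therefore

$$\sum_W\sum_j\gamma_j\le K(K-1)^{3/2}(G_{K-1}-G_K).$$

*The terms $\eta_j$.* Put

$$\eta_j'=H(v^j)^{1/3}\sum_{i\ne j}\omega_i(v^j_i)^{-1/3}-H(\omega_{-j}),$$

omitting terms with $v_i^j=0$, for which $\omega_i=0$. We claim that $\eta_j\le8\eta'_j$. Both sides vanish if $\omega_{-j}=0$.

Otherwise let $X=\|\alpha_{-j}\|$, and let $\beta$ be the multiple of $((v_i^j)^{1/3})_i$ with norm $X$. From $\alpha^3/\beta\ge2\alpha^2-\alpha\beta$ we obtain

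$$\eta'_j=X\sum_{i\ne j}\alpha_i^3/\beta_i-X^3\ge\tfrac12X\|\alpha_{-j}-\beta\|^2 .$$

The vector $\hat\alpha^j$ is $\alpha_{-j}$ rearranged in the order of $\beta$, so $\|\hat\alpha^j-\beta\|\le\|\alpha_{-j}-\beta\|$. The triangle inequality proves the claim.

The first term of $\eta_j'$ sums over $W_j$ to $H(v^j)$. As before, it follows that

$$\sum_W\sum_j\eta_j\le8K(K-1)^{3/2}(H_{K-1}-H_K).$$

*Conclusion.* Let $\Delta_n=\frac43(G_{n+1}-G_{n+2})+1088(H_{n+1}-H_{n+2})$. These numbers are nonnegative and sum to at most 1090. By (A.5) and Lemma A.1,

$$gap_n\le\frac{2(5b+9)}{n+1}+2\Delta_n\sqrt{\frac{n+1}b}.$$

The choice $b=1+\lfloor(n+1)(\Delta_n/10)^{2/3}\rfloor$ gives $gap_n\le28/(n+1)+6.5\Delta_n^{2/3}$. The $3/2$-norm of this sequence is at most $28\,\zeta(3/2)^{2/3}+6.5\cdot1090^{2/3}<750$. □

### A.2 The Posterior Detector

**Proof of Theorem 3.2:** (A) Put $C_n=\sum_{D,x}\sqrt{q(x;D)p(Dx)}\in[0,1]$ and $r_x=r(D,x)$. When $0<r_x<\infty$, define

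$$E(x,y)=r_x^{-1/4}\sqrt{q(x;Dy)}-r_x^{1/4}\sqrt{p(Dxy)},$$

and otherwise put $E(x,y)=0$. Expanding the square and using (2.1.1) gives $\sum_{D,x,y}E(x,y)^2=2(C_n-C_{n+1})$.

A nonzero term of (2.2.1) has $a>a'$, where $a=q(x;Dy)$ and $a'=q(y;Dx)$. It also has $0<r_x\le r_y<\infty$. The function $r^{1/4}\sqrt{p(Dxy)}-r^{-1/4}\sqrt{a'}$ is nondecreasing in $r$, so

$$r_x^{-1/4}(\sqrt a-\sqrt{a'})\le E(x,y)-E(y,x).$$

Hence $a-a'\le2\sqrt a\,r_y^{1/4}\,(E(x,y)-E(y,x))$. The sum of $a\sqrt{r_y}$ over these terms is at most $C_n\le1$. The Cauchy–Schwarz inequality now gives $gap_n^2\le32(C_n-C_{n+1})$, and we sum over $n$.

(B) Let $S=\{x,y,*\}$, $\beta=1/(4\sqrt L)$ and $t=\tanh\beta$. For a fair sign $\sigma$, put $\theta_N(x)=(1+\sigma t)/2$ and $\theta_N(y)=(1-\sigma t)/2$. Let

$$\frac{\theta_M(x)}{\theta_N(x)}=\frac12+\frac\sigma4-\frac\beta{10},\qquad\frac{\theta_M(y)}{\theta_N(y)}=\frac12+\frac\sigma4+\frac\beta{10},$$

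and put the remaining mass of $\theta_M$ on $*$. The order $x<y<*$ is optimal under both hypotheses.

If $k$ is the count of $x$ in $D$ minus the count of $y$, then

$$r_x-r_y=\tfrac14\big[\tanh(\beta(k+1))-\tanh(\beta(k-1))\big]-\beta/5 .$$

This is positive when $|k|\le3\sqrt L$, because $\tanh'>0.41$ on $[-1,1]$. Since $E[k^2]\le17L/16$, that event has probability at least $0.88$. On that event the wrong order costs $(\beta/5)(1-t^2)/4$. The product of these two numbers exceeds $1/(100\sqrt L)$. □

### A.3 A Rule for Disclosing Random Walks

This section and the next prove Theorem 4.1, with their own notation. Fix an integer $r\ge11$ with $7/r\le\delta$. Let $\Lambda$ be a sufficiently large integer, and put

$$A=\lceil\log^2\Lambda\rceil,\quad h_i=\Lambda^i,\quad m=h_r,\quad d=8Am,\quad Z=\Lambda^{10},\quad Y=\Lambda^7Z,$$

$$s_0=3Ym^2,\qquad T=6Ym^2,\qquad L=d\Lambda^7m^2 .$$

The symbol $\tilde O$ hides constants and powers of $A$ that depend only on $r$. A scalar added to a vector is added to every coordinate.

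Each of $d$ **types** $a$ has an independent walk $B_a$, starting at 0. Each step is independently **active** with probability $1/Y$. An active step is a fair sign, and an inactive step is 0. After $u$ steps, every point has probability $O(\sqrt{Y/u})$.

Call the walks **regular** if, for every integer $h\ge1$ and every interval of at most $Yh^2$ steps in $[0,T]$, each walk varies by at most $Ah$ and takes no value more than $AYh$ times. Regular walks stay within $\pm3Am$.

Each of these conditions fails with probability $e^{-\Omega(A)}$. For the variation, this is Bernstein's maximal inequality. For the visits, the expected number from any starting point is $O(Yh)$, and the Markov property gives an exponential tail. There are $\Lambda^{O(r)}$ conditions, so the walks are regular with probability $1-o(1)$.

For types $a\ne b$, put $\tau_i=Yh_i^2$ and $\kappa_i=(9A^2)^i/h_i$. Let $f_r=\kappa_r$. For $i<r$ and $s,t\ge s_0-3Z$, and for earlier $t$ as needed, define

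$$f_i(s,t)=\frac{\kappa_i}{\tau_i}\,\#\{0\le v<\tau_i:\ |B_a(s-v)-B_b(t)|\le4Ah_i\},$$

$$\psi_{ab}(s,t)=\kappa_rt+\sum_{i<r}\ \sum_{0\le u<\tau_{i+1}}\Big(1-\frac u{\tau_{i+1}}\Big)f_i(s,t-u).$$

**Lemma A.2:** Suppose the walks are regular, and let $\Delta=|B_a(s)-B_b(t)|$.

(a) The difference $\psi_{ab}(s,t)-\psi_{ab}(s,t-1)$ is nonnegative, and is at least 1 if $\Delta\le3A$.

(b) The first differences of $\psi_{ab}$ in $s$ and in $t$ have absolute value $\tilde O(\Lambda^3)/(1+\Delta)$.

**Proof:** Let $\bar f_i$ be the average of $f_i(s,t-u)$ over $1\le u\le\tau_{i+1}$. The difference in $t$ equals

$$f_0+\sum_{i<r}(f_{i+1}-\bar f_i).$$

The bound on visits gives $\bar f_i\le\kappa_i\cdot9Ah_i\cdot AYh_{i+1}/\tau_{i+1}=\kappa_{i+1}$. If $\bar f_i>0$, the bound on variation gives

$$|B_a(s-v)-B_b(t)|\le4Ah_i+2Ah_{i+1}\le4Ah_{i+1}\quad\text{for all }0\le v<\tau_{i+1},$$

and so $f_{i+1}=\kappa_{i+1}$. Thus the difference is at least $f_0$, which equals 1 when $\Delta\le3A$. This proves (a).

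The same difference is at most $\sum_{i\le r}f_i$. Here $f_i\le\kappa_i$, and $f_i=0$ unless $\Delta\le6Ah_i$. The $i$th term of $\psi_{ab}$ has difference in $s$ at most $\kappa_i\Lambda^2$ in absolute value, and this difference is zero unless $\Delta\le6Ah_{i+1}$. These bounds give (b). □

Replace $\psi_{ab}(s,t)$ by its running maximum in $t$ from $s_0-3Z$ onward. It is then nondecreasing in $t$ for all walks, and unchanged for regular walks.

A **state** is a vector $F\in\{s_0,\dots,T\}^d$. In that state, type $a$ stands at **level** $B_a(F_a)$. Given a vector $c$ of counts of the types, the **slack** of $a$ is

$$s_0+Zc_a-F_a+P_a(F)-P_a(s_0,\dots,s_0),\qquad\text{where } P_a(F)=\frac4Z\sum_{b\ne a}\psi_{ab}(F_a-3Z,\,F_b-3Z).$$

Start from $(s_0,\dots,s_0)$. While some $a$ has $F_a<T$ and slack at least 1, increase $F_a$ by 1. A state with no such $a$ is **stable**.

Increasing $F_b$ never lowers the slack of another type. The procedure therefore cannot pass a stable state in any coordinate: the first type to do so would have slack at most its slack in that state. This is the least action principle for abelian networks [6]. Hence the procedure ends at the least stable state, which we call $F(c)$.

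The vector $F(c)$ is nondecreasing in $c$, and it can be reached by continuing from $F(c')$ for any $c'\le c$. The procedure reads the walks only up to $F(c)-3Z$. Consequently, given the steps up to $F(c)$, the later steps retain their original distribution.

**Definition A.1:** Let $e_a$ denote a unit vector. A level $t$ is **good** at $c$ if, in state $F(c)$, there are a type $a$ at level $t$ and a step $s$ such that:

(G1) For all $b,b'$ and all $c'\le c+e_b+e_{b'}$, we have $F(c')\le F(c)+3Z$. In particular, $F(c')$ is determined by the steps up to $F(c)$. The walks stay within $\pm3Am$ up to $F(c)$.

(G2) Among the next $3Z$ steps of the types at level $t$, the only active one is step $s$ of $a$. A type at distance $j\ge1$ from $t$ has fewer than $j$ active steps among its next $3Z$.

(G3) $F_a(c+e_b)<s$ for every $b$, but $F_a(c+e_a+e_b)\ge s$ for some $b\ne a$ at level $t$. Each such $b$ is a **partner** of $a$.

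**Lemma A.3:** Let $c$ count the types in $n<L$ independent uniform draws. The expected number of good levels at $c$ is at least $m\Lambda^{-20}$.

**Proof:** Divide $L$ draws into $m^2$ **rounds** of $d\Lambda^7$ draws. By Chernoff's bound, with probability $1-o(1)$ each type occurs $\Lambda^7(1\pm\Lambda^{-3})$ times in every round. Include this condition in the meaning of regular.

Let $F^k$ be the state after $k$ rounds, and put $F^k_a=s_0+kY$ for $-m^2\le k\le0$. Call a state **spread** if

$$\sum_b\frac1{1+|B_b(F_b)-t|}\le\Lambda^2\quad\text{for every level }t.\tag{A.6}$$

*Step 1: one round.* Assume regularity and that $F^0,\dots,F^k$ are spread, where $0\le k<m^2$. We argue by induction on $k$.

Between $F^k-3Z$ and $F^k+2Y$, each walk varies by at most $2A$. Throughout that range, (A.6) holds with $3A\Lambda^2$ on the right. By Lemma A.2(b), on the box $[F^k,F^k+2Y]$ each $P_a$ has Lipschitz constant $\tilde O(\Lambda^5)/Z\le\Lambda^{-4}$ in the maximum norm.

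The state $F^k+2Y$ is therefore stable after the next round and any two further draws. So the procedure stays in this box, which lies strictly below $T$. A slack starts at 0 and falls only when its own type advances, after which it is at least $-\Lambda^{-4}$. At the stable states reached, all slacks thus lie in $[-\Lambda^{-4},1)$. For counts $c'\le c''$ in this range, it follows that

$$\big|F_a(c'')-F_a(c')-Z(c''_a-c'_a)\big|\le2+\Lambda^{-4}\|F(c'')-F(c')\|_\infty.\tag{A.7}$$

In particular, each coordinate advances by $Y(1\pm\Lambda^{-2})$ in the round.

*Step 2: all rounds are spread.* Fix the draws, an index $0\le k<m^2$, a level $|t|\le3Am$, an index $i\le r$, and a set $J$ of $A$ types. Let $\mathcal R$ be the event that regularity holds and $F^0,\dots,F^{k-1}$ are spread.

For $i\le j<r$, put $u_j=Y(h_{j+1}^2-2h_j^2)$. Let $\mathcal E_j$ be the event that every $b\in J$ satisfies

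$$F_b^{k-h_{j+1}^2}+u_j\le F_b^{k-h_j^2}\qquad\text{and}\qquad\big|B_b\big(F_b^{k-h_{j+1}^2}+u_j\big)-t\big|\le3Ah_j .$$

Suppose $\mathcal R$ holds and all types in $J$ stand within $h_i$ of $t$ in state $F^k$. Step 1 gives the first inequality, and shows that at most $3Yh_j^2$ steps remain from its left side to $F_b^k$. Regularity then gives the second. So every $\mathcal E_j$ holds.

The event $\mathcal E_j$ is determined by the steps up to $F^{k-h_j^2}$. Given the steps up to $F^{k-h_{j+1}^2}$, its probability is at most $(CA/\Lambda)^A$ for an absolute constant $C$. All the $\mathcal E_j$ therefore hold with probability at most $\epsilon^A$, where $\epsilon=(CA)^rh_i/m$.

If $X$ counts the types within $h_i$ of $t$, this gives $E\big[\binom XA1_{\mathcal R}\big]\le\binom dA\epsilon^A$. Hence

$$Pr\{\mathcal R\text{ and }X\ge A+2d\epsilon\}\le2^{-A},\qquad\text{where } A+2d\epsilon=\tilde O(h_i).$$

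When $X=\tilde O(h_i)$ for all $i$ and $t$, the sum in (A.6) is $\tilde O(\Lambda)$, and $F^k$ is spread. Take a union bound over $t$, $i$ and the first $k$ that fails. With probability $1-o(1)$, regularity holds and every $F^k$ with $0\le k<m^2$ is spread. Call such an outcome typical.

*Step 3: good levels.* The **history** consists of the first $n$ draws and the steps up to $F(c)$. With probability at least $1/2$, it extends to a typical outcome. Fix such a history and extension.

By (A.7), one or two further draws advance $F_a$ by $Z$ times the number of them of type $a$, with error at most $Z/4$. This gives (G1).

If $a\ne b$ stand at the same level, then

$$F_a(c+e_a+e_b)>F_a(c+e_a).$$

Indeed, adding $e_b$ advances $F_b$ by at least $Z/2$. If $F_a$ stayed fixed, Lemma A.2(a) would raise the slack of $a$ by at least 2, contradicting stability. Thus (G3) holds with $s=F_a(c+e_a)+1$. By (G1), these conclusions depend only on the history.

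The $8Am$ types occupy at most $6Am+1$ levels, with at most $3A\Lambda^2$ types on each. So at least $m/(3\Lambda^2)$ levels hold two or more types. For each such level, choose $a$ and $s$ as above.

Given the history, step $s$ of $a$ is active with probability $1/Y$. Independently, by Markov's inequality and the bound on the sum in (A.6), the rest of (G2) fails with probability at most $(3Z/Y)\cdot6A\Lambda^2<1/2$. The expected number of good levels is therefore at least $m/(12\Lambda^2Y)\ge m\Lambda^{-20}$. □

By averaging, we can fix the set of active steps, and the signs up to $s_0$, so that the bound of Lemma A.3 still holds on average over $n<L$. From now on these are constants, and only the signs in $(s_0,T]$ are random.

### A.4 The Reduction

We use the hardness of maximum acyclic subgraph [2,13]; see also [3]. There is an absolute $\epsilon_0>0$ such that, unless P = NP, no polynomial time algorithm orders the vertices of every digraph so that the fraction of backward arcs is within $\epsilon_0$ of the minimum.

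With $\epsilon_1=\epsilon_0/12$ in place of $\epsilon_0$, we may assume two properties of the digraph $\Gamma$.

1. *Every vertex has equal in-degree and out-degree.* As in [14], add one vertex with arcs that balance all degrees. In a balanced digraph, rotating an order preserves the number of backward arcs. With the new vertex first, that number is the original one plus a constant.

2. *The vertices lie in layers $0,1,2,3$, and each arc goes to the next layer modulo 4.* Subdivide each arc into four. Any order extends without adding backward arcs, and restricting an order adds none.

For a uniformly random arc, let $U$ be its endpoint in an even layer and $V$ its endpoint in an odd layer. Its **sign** is $+1$ if it points to $U$, and $-1$ otherwise. The sign is fair. By property 1, it is independent of $U$ alone and of $V$ alone. Let $\phi$ be 0 on layers 0 and 1, and 1 on layers 2 and 3. Then the sign is $+1$ exactly when $\phi(U)+\phi(V)$ is odd.

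**Messages.** For each active step $s\in(s_0,T]$ of each type $a$, and each $0\le j\le L+1$, independently draw an arc $(U_{asj},V_{asj})$ conditioned to have the sign of that step. At a count vector $c$:

- $U_{asj}$ is **open** if $c_a\ge j$;
- $V_{asj}$ is **open** if raising $c_a$ to $\max(c_a,j)$ makes $F_a\ge s$ for every choice of the signs beyond $F(c)$.

The set of open endpoints grows with $c$ and is determined by the signs up to $F(c)$. Both endpoints of some arc for step $s$ of $a$ are open if and only if $F_a(c)\ge s$. The open endpoints therefore disclose the signs up to $F(c)$, and leave the later signs independent and fair.

Take a smallest field of characteristic 2 whose size exceeds both $L^5$ and the number of vertices. Identify the vertices with distinct nonzero elements. For each nonzero $c\in\{0,\dots,L+1\}^d$ and each endpoint, the **message** at $c$ is the value of the endpoint if it is open, and 0 otherwise.

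**The prior.** We share each message independently, by the methods of [11,16]. For a message at $c$, choose one polynomial of degree less than $c_a$ for each $a$ with $c_a>0$. Choose them uniformly, subject to their constant terms summing to the message.

The process $\theta_N$ outputs a uniform type $a$, a uniform nonzero field element called the **tag**, and the values at that tag of all polynomials of type $a$. Let $\bar B_a$ be $B_a$ stopped on reaching $\pm d/2$, and put

$$R_a=\tfrac12+\bar B_a(T)/d\in[0,1].$$

Set $\theta_M(x)=R_a\theta_N(x)$ for $x$ of type $a$, and put the remaining mass on a new transaction $*$. For fixed $L$, the numbers of signs, arcs and coefficients are constant. The prior can thus be listed in time polynomial in the size of $\Gamma$.

Consider normal transactions with distinct tags and counts $c$. They determine each message at $c'\le c$ by interpolation. Their shares of any other message have a distribution that does not depend on that message, because some polynomial has too few evaluations to constrain its constant term. So the posterior mean of $R_a$ is $\frac12+\bar B_a(F_a(c))/d$.

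Let $x$ and $y$ have types $a$ and $b$, and suppose $Dxy$ has distinct tags and counts $c'$. Then

$$q(x;Dy)-q(y;Dx)=\frac{p(Dxy)}d\Big[\bar B_a(F_a(c'))-\bar B_b(F_b(c'))\Big].\tag{A.8}$$

**Lemma A.4:** Let $D,x,y$ be normal. Condition on their types and distinct tags, and on the signs up to $F(c)$, where $c$ counts the types in $D$. Suppose a level is good with type $a$ and step $s$, that $x$ has type $a$, and that the type $b$ of $y$ is a partner of $a$. Put $j=c_a+1$ and $(U,V)=(U_{asj},V_{asj})$, a uniformly random arc. Then:

(a) $Dx$ determines $U$, and $Dy$ determines $V$.

(b) The tuple $(D,x,y,U,V)$ can be generated with $D=D(\rho)$, $x=x(\rho,U)$ and $y=y(\rho,V)$, where $\rho$ is independent of $(U,V)$.

**Proof:** (a) The endpoint $U$ is open at $c+e_a$. By (G1) and (G3), $V$ is open at $c+e_b$.

(b) Put into $\rho$ the signs and arcs of all other steps. For $j'<j$, put into $\rho$ the value of $U_{asj'}$, together with a conditional draw of $V_{asj'}$ for each value of the remaining sign. For $j'>j$, do the same with $U$ and $V$ exchanged. Given $\rho$, every message is a function of $(U,V)$.

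By (G3), the sets open at or below $c+e_a$ and $c+e_b$ do not depend on the remaining sign, and contain no complete arc for this step. So messages at $c'\le c$ are constant, messages at $c'\le c+e_a$ depend only on $U$, and messages at $c'\le c+e_b$ depend only on $V$.

At any other $c'\le c+e_a+e_b$ we have $c'_a=j$. There $U$ is open, and by (G1) the openness of $V$ is already determined. The message for any other endpoint depends only on the sign. It is therefore an affine function of $\phi(U)+\phi(V)$ in the field.

Every message at $c'\le c+e_a+e_b$ thus has the form $\mu_0+\mu_1(U)+\mu_2(V)$, where $\mu_1=0$ unless $c'_a>c_a$, and $\mu_2=0$ unless $c'_b>c_b$.

Put a random sharing of $\mu_0$ into $\rho$. Let $\chi_a$ be the polynomial of degree $c_a$ that equals 1 at 0 and vanishes at the tags of type $a$ in $D$. Define $\chi_b$ likewise. Add $\mu_1(U)\chi_a$ and $\mu_2(V)\chi_b$ to the polynomials of types $a$ and $b$. The result is a uniform sharing of the message, in which $U$ affects only $x$ and $V$ affects only $y$.

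For each remaining message, put a sharing of 0 into $\rho$. This gives the observed shares the correct distribution. □

**Proof of Theorem 4.1:** Let $pd$ be any Class 1 detector. Let $\nu$ be the least fraction of backward arcs in an order of $\Gamma$.

In the setting of Lemma A.4, each $\rho$ gives scores $pd(D(\rho),x(\rho,u))$ and $pd(D(\rho),y(\rho,v))$ to the vertices $u$ in even layers and $v$ in odd layers. By (G2), (G3) and (A.8), the pair $x,y$ costs $1/d$ when the arc $(U,V)$ points toward the lower score, and half of that for a tie. The two types have probability $d^{-2}$. So each partner contributes to $gap_n$ the amount $d^{-3}$ times the expected backward fraction, with ties counted as one half.

Break ties by a fixed order or by its reverse, whichever is better. This gives a linear order of $\Gamma$ whose backward fraction is no larger. Call these orders, over all $n<L$ and all settings of Lemma A.4, the **extracted orders**. For fixed $L$ there are polynomially many, and they can be computed in polynomial time if $pd$ can.

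(A) Suppose every extracted order has backward fraction above $\nu+\epsilon_1$. We construct a better Class 1 detector $pd^*$, which need not be efficient.

The detector $pd^*$ puts $*$ highest, which is optimal for every pair containing $*$. When $D$ has distinct tags, it groups the other transactions by the levels of their types in state $F(c)$. Each good level forms a group, and so does each maximal interval of other levels. The groups are ranked by level.

- Within an interval group, $pd^*$ copies the order of $pd$.
- Within a good level, it ranks transactions of type $a$ by the position of $U$, and those of partner types by the position of $V$, in one optimal order of $\Gamma$. Lemma A.4(a) makes this possible. Other transactions at that level are placed arbitrarily.

We compare the two detectors on triples $D,x,y$ with distinct tags.

If $x$ and $y$ lie in different groups, a good level $t$ lies weakly between their levels. By (G1) and (G2), after two further draws a type below $t$ is at most $t-1$, a type above $t$ is at least $t+1$, and a type at $t$ has moved by at most 1. No walk has been stopped, since $3Am+3Z<d/2$. By (A.8), $pd^*$ orders the pair optimally.

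Within an interval group the detectors agree. Within a good level, (A.8) vanishes except between type $a$ and a partner. For each partner, $pd^*$ has backward fraction $\nu$, while $pd$ has more than $\nu+\epsilon_1$.

Tags coincide with probability $O(L^{-3})$, and such triples contribute at most that amount to $gap_n$. Lemma A.3 now gives

$$\frac1L\sum_{n<L}ex_n(pd)\ \ge\ \frac{\epsilon_1}2\,d^{-3}m\Lambda^{-20}-O(L^{-3})\ \ge\ m^{-2}\Lambda^{-21}\ \ge\ L^{-2/3-\delta}.\tag{A.9}$$

The last step uses $L\ge m^3=\Lambda^{3r}$ and $7/r\le\delta$.

A detector that satisfies the premise of (A) must therefore have an extracted order within $\epsilon_1$ of optimal. Returning the best extracted order finds one in polynomial time, and so P = NP.

(B) Let $\Gamma$ be the directed 4-cycle. Every extracted order has backward fraction at least $1/4$, and all terms of (2.2.1) are nonnegative. The count in (A.9), with $1/4$ in place of $\epsilon_1$, then bounds the average of $gap_n$ for every Class 1 detector.

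Every sufficiently large $\Lambda$ supplies such an $L$. □
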